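\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\const}{\operatorname{span}\{\mathbf1\}}
\newcommand{\VM}{\mathcal V_M}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\On}{\mathcal O_n}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\E}{\mathbb E}

\title{{\Large\bfseries A Four-Vertex Proof of Coplanarity Rigidity\\
and Mahler Volume Growth Near the Cube}\\[0.5em]
{\normalsize\itshape Inscribed tetrahedra and mean norms
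on the isovertex radial stratum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Move each vertex \(q\) of the cube \([-1,1]^n\), \(n\ge3\), to
\((1+c_q)q\), where \(c\) is small and even, and let \(P(c)\) be the
convex hull. Jim\'enez Cuevas proved that the coplanarity defect of the
facets is comparable to the distance from \(P(c)\) to the cube modulo
linear maps. He also proved that, when \(c\) has mean zero, the volume
and the Mahler product grow at least linearly in \(\|c\|_\infty\).
We give a short, self-contained proof of both results. Four vertices
with sum zero detect the whole oscillation of \(c\). Their linear
relation produces both a large coplanarity determinant and a gain of
volume, and metric rigidity then follows from the linear invariance of
the Mahler product. The proof replaces the volume coefficient
\(\frac{8}{3(n-1)}\) by
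\(\frac4n\lfloor\frac{n+1}4\rfloor\ge\frac23\), and it recovers the
exact first-order expansion in dimension three.
\end{abstract}

\tableofcontents

\section{Introduction}

Mahler~\cite{Mahler} conjectured that the cube \(\Cn=[-1,1]^n\)
minimizes the linearly invariant product
\[
\VM(K)=\vol(K)\vol(K^\circ)
\]
among origin-symmetric convex bodies. Its value at the cube is \(4^n/n!\).

Nazarov--Petrov--Ryabogin--Zvavitch~\cite{NPRZ} showed that the minimum
holds locally and strictly, and Kim~\cite{Kim} obtained a gain linear in
the Banach--Mazur distance near each Hanner polytope. The
three-dimensional conjecture is a theorem of
Iriyeh--Shibata~\cite{IS}. A recent preprint of OpenAI~\cite{OpenAI}
announces the inequality, with its equality cases, in all dimensions.
Shen--Dubovski~\cite{SD} give sharp bounds for cubes with apices added
over the facets. None of these results is used below.

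Our subject is the \emph{isovertex radial stratum} of Jim\'enez
Cuevas~\cite{JC}. Throughout, \(n\ge3\) and \(Q_n=\{\pm1\}^n\). Let
\(E_n\) be the space of even functions \(c:Q_n\to\mathbb R\), and let
\(\mathbf1^\perp\subset E_n\) consist of those with mean zero. Put
\[
v_q(c)=(1+c_q)q,\qquad P(c)=\conv\{v_q(c):q\in Q_n\},\qquad
d_{GL}(K,\Cn)=\inf_{T\in GL(n)}d_H(TK,\Cn),
\]
where \(d_H\) is the Euclidean Hausdorff distance. Constants implied by
\(O(\cdot)\) and \(\asymp\) depend only on \(n\).

We reprove the two main results of~\cite{JC}. The first
\cite[Theorem~5.10]{JC} concerns the vector \(\Rn(c)\) of
facet-coplanarity determinants, recalled in Definition~\ref{def:R}. For
small \(c=t\mathbf1+h\) with \(h\in\mathbf1^\perp\), it states that
\[
\|\Rn(c)\|_\infty\asymp\|h\|_\infty\asymp
\dist_\infty(c,\const)\asymp d_{GL}(P(c),\Cn).
\]
This is Theorem~\ref{thm:rigidity} below. The second
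\cite[Theorems~8.8 and~8.10]{JC} gives linear growth of the volume and
of the Mahler product. For small \(c\in\mathbf1^\perp\) it reads
\[
\vol(P(c))-2^n\ge\kappa\|c\|_\infty-O(\|c\|_\infty^2),\qquad
\VM(P(c))-\VM(\Cn)\ge\frac{2^{n-1}\kappa}{n!}\|c\|_\infty,
\]
with \(\kappa=\frac8{3(n-1)}\). Theorems~\ref{thm:primal}
and~\ref{thm:mahler} prove this on an explicit ball, with \(\kappa\)
replaced by
\[
\kappa_n=\frac4n\Bigl\lfloor\frac{n+1}4\Bigr\rfloor.
\]
Since \(\max\{4,n-2\}\le n\kappa_n\le n+1\), we have
\begin{equation}\label{eq:kappa}
\kappa_n\ge\frac4n\ge\frac8{3(n-1)},\qquad
\frac23\le\kappa_n\le\frac43.
\end{equation}

\paragraph{Relation to the earlier proofs.}
Three changes shorten the argument of~\cite{JC}. First, that paper
assembles mixed differences over all square faces, through Walsh
expansions, an induction on dimension and concave envelopes. Here a
single relation among four vertices serves for both coplanarity and
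volume. Second, we read both volumes from the mean of a norm, so the
facets of the perturbed polar need no analysis. Third, we prove Mahler
growth before metric rigidity. The lower bound for \(d_{GL}\) is then
immediate, with no study of nearly optimal linear maps.

The theorems of~\cite{NPRZ,Kim} treat general bodies and bound the
Mahler increment below by a distance, with an unspecified constant.
They do not compare that distance with \(\|c\|_\infty\) or \(\Rn(c)\).
Their proofs put the body in a special position and construct paired
boundary points for all dual faces. Neither step is needed here.

Several ingredients are borrowed. Testing a body at centres of faces,
and playing a linear gain against a quadratic loss, go back
to~\cite{NPRZ}. The completion of a four-point dependence to a
coplanarity determinant appears, for squares and to first order,
in~\cite[Lemma~4.2]{JC}. The independent rounding in
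Lemma~\ref{lem:hammer} is the multilinear interpolation also used
in~\cite{JC}. That lemma is a version of Hammer's refinement of the
Hermite--Hadamard inequality~\cite{Hammer}; see
W\k{a}sowicz--Witkowski~\cite{WW} for simplices and
Guessab--Semisalov~\cite{GS} for polytopes.

\section{Radial Geometry and Inscribed Tetrahedra}

Write \(\osc f=\max f-\min f\) and \(F_i=\{q\in Q_n:q_i=1\}\). If
\(c=t\mathbf1+h\) with \(h\in\mathbf1^\perp\), then
\begin{equation}\label{eq:osc}
\|h\|_\infty\le\osc c=2\dist_\infty(c,\const)\le2\|h\|_\infty.
\end{equation}
If \(\delta=\|c\|_\infty<1\), then
\begin{equation}\label{eq:sandwich}
(1-\delta)\Cn\subset P(c)\subset(1+\delta)\Cn,
\qquad\text{so}\qquad d_{GL}(P(c),\Cn)\le\sqrt n\,\delta.
\end{equation}

\begin{definition}[Inscribed tetrahedron and its moment]
Split the coordinates into three nonempty blocks, and write a vertex of
the cube accordingly as \((x,y,z)\). The vertices
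\[
u^1=(x,y,z),\quad u^2=(x,-y,-z),\quad
u^3=(-x,y,-z),\quad u^4=(-x,-y,z)
\]
form an \emph{inscribed tetrahedron}. The \emph{moment} of \(f\in E_n\)
on it is the vector
\[
w(f)=\sum_{k=1}^4 f(u^k)\,u^k\in\mathbb R^n.
\]
\end{definition}

The four vertices sum to zero, and no two are equal or antipodal. The
first three are linearly independent, since their pairwise sums are
nonzero and supported on different blocks. For a fixed coordinate \(i\),
the points \(p^k=u^k_i\,u^k\) are therefore four distinct vertices in
\(F_i\). By evenness of \(f\),
\begin{equation}\label{eq:relation}
\sum_{k=1}^4u^k_i\,p^k=0,\qquad
\sum_{k=1}^4u^k_i\,f(p^k)=w_i(f).
\end{equation}

\begin{lemma}[Four vertices detect the oscillation]\label{lem:four}
For every \(f\in E_n\) there is an inscribed tetrahedron with
\(\|w(f)\|_1\ge\frac n2\kappa_n\osc f\).
\end{lemma}

\begin{proof}
Put \(m=\lfloor(n+1)/4\rfloor\ge1\). We may assume that \(f\) is not
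constant. Take a maximum point \(u^1\) and a minimum point \(u^2\); then
\(u^2\ne\pm u^1\). Replacing \(u^2\) by \(-u^2\) if necessary, we make
them differ in at least \(\lceil n/2\rceil\ge2m\) coordinates. Let the
first block consist of the coordinates where they agree, and split the
others into two blocks of size at least \(m\). This determines \(u^3\)
and \(u^4\). With \(s=f(u^3)-f(u^4)\), the second and third blocks of
\(w(f)\) are \((\osc f+s)y\) and \((\osc f-s)z\). Hence
\[
\|w(f)\|_1\ge m\bigl(|{\osc f}+s|+|{\osc f}-s|\bigr)\ge2m\osc f.
\qedhere
\]
\end{proof}

\section{The Coplanarity Operator}

\begin{definition}[Coplanarity determinants, after~\cite{JC}]\label{def:R}
For \(I\subset F_i\) with \(|I|=n+1\), let \(D_{i,I}(c)\) be the
determinant with rows \((v_q(c),1)\), \(q\in I\), in a fixed order. Let
\(\Rn(c)=(D_{i,I}(c))_{i,I}\), and let \(A_n\) be the derivative of
\(\Rn\) at \(0\).
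\end{definition}

\begin{proposition}[Coplanarity defect and oscillation]\label{prop:R}
For \(c\in E_n\) with \(\|c\|_\infty\le\frac12\), one has
\(\|\Rn(c)\|_\infty\asymp\osc c\). Moreover, \(\ker A_n=\const\).
\end{proposition}

\begin{proof}
The polynomial map \(\Rn\) is Lipschitz on this ball and vanishes on
constants. Comparing \(c\) with its mean gives the upper bound.

For the lower bound put \(b_q=1/(1+c_q)\), so that
\(\osc b\ge\frac49\osc c\). Lemma~\ref{lem:four} and~\eqref{eq:kappa}
give a tetrahedron and an index \(i\) with \(|w_i(b)|\ge\frac13\osc b\).
Since \(F_i\) spans \(\mathbb R^n\), we can extend \(p^1,p^2,p^3\) to a
basis \(B\subset F_i\). By~\eqref{eq:relation}, \(p^4\notin B\). Set
\(I=B\cup\{p^4\}\).

The row of \(q\) in \(D_{i,I}(c)\) is \((1+c_q)(q,b_q)\). Take out the
factors \(1+c_q\). By~\eqref{eq:relation}, a row operation now turns the
row of \(p^4\) into \((0,\dots,0,\pm w_i(b))\). As \(\det B\) is a
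nonzero integer,
\[
|D_{i,I}(c)|=|\det B|\,|w_i(b)|\prod_{q\in I}(1+c_q)
\ge2^{-n-4}\osc c.
\]
Finally, apply both bounds to \(sc\), divide by \(s\), and let
\(s\downarrow0\). This gives \(\|A_nc\|_\infty\asymp\osc c\) for every
\(c\in E_n\).
\end{proof}

\section{Mean norms and the polar remainder}

Let \(\|\cdot\|_K\) be the norm whose unit ball is the symmetric convex
body \(K\). Let \(L\) be either \(\Cn\) or the cross-polytope
\(\On=\Cn^\circ\), and let \(Z\) be uniform on \(\partial L\). All facets
of \(L\) have the same distance from the origin, so integration along
rays gives
\begin{equation}\label{eq:mean}
\frac{\vol(K)}{\vol(L)}=\E\|Z\|_K^{-n}\ge1-n\bigl(\E\|Z\|_K-1\bigr).
\end{equation}
The inequality is \(s^{-n}\ge1-n(s-1)\) for \(s>0\). If
\(\|Z\|_K=1+O(\delta)\) uniformly as \(\delta\to0\), the two sides
differ by \(O(\delta^2)\).

\begin{proposition}[Quadratic polar remainder]\label{prop:polar}
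If \(c\in\mathbf1^\perp\) and \(\delta=\|c\|_\infty\le\frac12\), then
\[
\vol(P(c)^\circ)\ge\frac{2^n}{n!}\bigl(1-2n^3\delta^2\bigr).
\]
Moreover, \(\vol(P(c)^\circ)=2^n/n!+O(\delta^2)\).
\end{proposition}

\begin{proof}
Let \(Y\) be uniform on \(\partial\On\). Its sign vector \(\sigma\) is
uniform on \(Q_n\), so \(\E c_\sigma=0\). We have
\[
1+c_\sigma\le\|Y\|_{P(c)^\circ}
=\max_q(1+c_q)\langle q,Y\rangle\le1+\delta\le1+c_\sigma+2\delta.
\]
The first inequality is an equality if \(|Y_j|\ge\delta\) for all \(j\).
Indeed, every \(q\ne\sigma\) then satisfies
\[
(1+c_q)\langle q,Y\rangle\le(1+\delta)(1-2\delta)\le1-\delta.
\]
The vector \((|Y_j|)_j\) is uniform on the standard simplex, so each
event \(|Y_j|<\delta\) has probability
\(1-(1-\delta)^{n-1}\le n\delta\). A union bound gives
\[
1\le\E\|Y\|_{P(c)^\circ}\le1+2n^2\delta^2.
\]
Both claims follow from~\eqref{eq:mean} and the error estimate after it.
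\end{proof}

\section{Primal and Mahler growth}

\subsection{From the centre of a facet to its mean}

\begin{lemma}[Hammer's inequality on a cube]\label{lem:hammer}
Let \(g:\mathbb R^d\to\mathbb R\) be convex and let \(X\) be uniform on
\([-1,1]^d\). Then
\[
\E g(X)\le\frac1{d+1}\,g(0)+\frac d{d+1}\cdot2^{-d}\sum_{q\in Q_d}g(q).
\]
\end{lemma}

\begin{proof}
Write \(X=RZ\) with \(R=\|X\|_\infty\). Then \(Z\) is uniform on the
boundary and independent of \(R\), and \(\E R=d/(d+1)\). Convexity gives
\(g(X)\le(1-R)g(0)+Rg(Z)\). Given \(Z\), choose independent signs
\(\xi_j\) with means \(Z_j\). Jensen's inequality gives
\(\E g(Z)\le\E g(\xi)\). The law of \(\xi\) is invariant under sign
changes, so it is uniform on \(Q_d\).
\end{proof}

\subsection{The two lower bounds}

\begin{theorem}[Primal growth]\label{thm:primal}
Let \(c\in\mathbf1^\perp\) and \(\delta=\|c\|_\infty\le\frac12\). For
every inscribed tetrahedron,
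\begin{equation}\label{eq:moment}
\vol(P(c))-2^n\ge\frac2n\|w(c)\|_1-n2^{n+1}\delta^2.
\end{equation}
Consequently, \(\vol(P(c))-2^n\ge\kappa_n\delta-n2^{n+1}\delta^2\).
\end{theorem}

\begin{proof}
Write \(\|\cdot\|\) for \(\|\cdot\|_{P(c)}\). Every \(q\in Q_n\) satisfies
\begin{equation}\label{eq:vertex}
\|q\|\le\frac1{1+c_q}\le1+2\delta^2-c_q.
\end{equation}
Fix \(i\). The set \(F_i\) contains one point of each antipodal pair, so
\(c\) has mean zero on it. Thus the mean of \(\|q\|\) over \(F_i\) is at
most \(1+2\delta^2\).

The centre \(e_i\) of this facet satisfies a better bound.
By~\eqref{eq:relation}, for either sign \(\varepsilon\),
\[
2^{n-1}e_i=\sum_{q\in F_i}q+\varepsilon\sum_{k=1}^4u^k_i\,p^k.
\]
The \(p^k\) are distinct, so after collecting terms each vertex has
coefficient \(0\), \(1\) or \(2\). The \(i\)th coordinate shows that
these coefficients sum to \(2^{n-1}\). Choose \(\varepsilon\) with
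\(\varepsilon w_i(c)=|w_i(c)|\). The triangle inequality,
\eqref{eq:vertex} and~\eqref{eq:relation} give
\[
\|e_i\|\le1+2\delta^2-2^{1-n}|w_i(c)|.
\]

By Lemma~\ref{lem:hammer} with \(d=n-1\), the mean of the norm over the
facet \(\Cn\cap\{x_i=1\}\) is at most
\(1+2\delta^2-2^{1-n}|w_i(c)|/n\). The opposite facet has the same mean.
Hence, for \(Z\) uniform on \(\partial\Cn\),
\[
\E\|Z\|\le1+2\delta^2-\frac{2^{1-n}}{n^2}\|w(c)\|_1,
\]
and~\eqref{eq:mean} gives~\eqref{eq:moment}. For the last claim, take
the tetrahedron of Lemma~\ref{lem:four} and use \(\osc c\ge\delta\).
\end{proof}

\begin{theorem}[Mahler growth]\label{thm:mahler}
Put \(r_n=1/(15n^32^n)\). If \(c\in\mathbf1^\perp\) and
\(\|c\|_\infty\le r_n\), then
\(\vol(P(c))-2^n\ge\frac12\kappa_n\|c\|_\infty\) and
\[
\VM(P(c))-\VM(\Cn)\ge\frac{2^{n-1}\kappa_n}{n!}\|c\|_\infty
\ge\frac{2^{n-1}\kappa_n}{n!\sqrt n}\,d_{GL}(P(c),\Cn).
\]
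\end{theorem}

\begin{proof}
Let \(\delta=\|c\|_\infty\) and \(a=2^{-n}\kappa_n\delta\le1\). Since
\(\kappa_n\ge\frac23\), the choice of \(r_n\) ensures
\(5n^3\delta^2\le a/2\). Theorem~\ref{thm:primal} gives
\(2^{-n}\vol(P(c))\ge1+a-2n\delta^2\ge1+a/2\), which is the first claim.
Together with Proposition~\ref{prop:polar}, it also gives
\[
\frac{\VM(P(c))}{\VM(\Cn)}
\ge(1+a-2n\delta^2)(1-2n^3\delta^2)
\ge1+a-5n^3\delta^2\ge1+\frac a2.
\]
Multiply by \(\VM(\Cn)=4^n/n!\), and use~\eqref{eq:sandwich} for the last
inequality.
\end{proof}

\section{Metric rigidity as a consequence of Mahler growth}

\begin{theorem}[Metric and combinatorial rigidity]\label{thm:rigidity}
Let \(c=t\mathbf1+h\) with \(h\in\mathbf1^\perp\) and
\(\|c\|_\infty\le r_n/4\). Then
\[
\|\Rn(c)\|_\infty\asymp\|h\|_\infty\asymp\dist_\infty(c,\const)
\asymp d_{GL}(P(c),\Cn)\asymp\VM(P(c))-\VM(\Cn).
\]
In particular,
\[
\Rn(c)=0\iff c\in\const\iff P(c)\in GL(n)\Cn.
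\]
\end{theorem}

\begin{proof}
The first two comparisons follow from Proposition~\ref{prop:R}
and~\eqref{eq:osc}. For the others, note that \(P(c)=(1+t)P(c')\), where
\(c'=h/(1+t)\), \(|t|\le\frac12\) and \(\|c'\|_\infty\le r_n\). Dilation
changes neither \(d_{GL}\) nor \(\VM\). It therefore suffices to treat
\(c\in\mathbf1^\perp\) with \(\delta=\|c\|_\infty\le r_n\).

Put \(d=d_{GL}(P(c),\Cn)\); by~\eqref{eq:sandwich},
\(d\le\sqrt n\,\delta<\frac12\). For any \(\rho\in(d,1)\), choose
\(T\in GL(n)\) with \(d_H(TP(c),\Cn)\le\rho\). The cube contains the
Euclidean unit ball, so comparison of support functions gives
\[
(1-\rho)\Cn\subset TP(c)\subset(1+\rho)\Cn.
\]
The right inclusion bounds the volume from above, and the left inclusion
bounds the polar volume from above. Use \(\VM(TP(c))=\VM(P(c))\) and let
\(\rho\downarrow d\). With Theorem~\ref{thm:mahler}, this yields
\[
2^{-n-1}\kappa_n\delta\le\frac{\VM(P(c))}{\VM(\Cn)}-1
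\le\Bigl(\frac{1+d}{1-d}\Bigr)^n-1\le M_nd\le M_n\sqrt n\,\delta,
\]
where \(M_n\) depends only on \(n\). This proves the remaining
comparisons. The equivalences follow because a constant \(c\) gives a
dilate of the cube, and a linear image of the cube has \(d_{GL}=0\).
\end{proof}

\section{The exact coefficient in dimension three}

Both main results are now proved. As a complement, we show
that~\eqref{eq:moment} is exact to first order when \(n=3\). This
recovers the expansion obtained in~\cite[Section~9]{JC} by a
computer-assisted chamber analysis.

\begin{proposition}[Uniform first-order expansion]
For \(n=3\), \(c\in\mathbf1^\perp\) and \(\delta=\|c\|_\infty\to0\),
\[
\vol(P(c))=8+\tfrac83\delta+O(\delta^2),\qquad
\VM(P(c))=\tfrac{32}3+\tfrac{32}9\delta+O(\delta^2).
\]
\end{proposition}

\begin{proof}
Write \(c_q=\alpha q_1q_2+\beta q_1q_3+\gamma q_2q_3\). Up to an overall
sign, the three monomials take every sign pattern, so
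\(\delta=|\alpha|+|\beta|+|\gamma|\). On the tetrahedron
\(\{q_1q_2q_3=1\}\), the moment is \(w(c)=4(\gamma,\beta,\alpha)\).
Thus~\eqref{eq:moment} gives the lower bound for the volume.

For the upper bound, let \(\delta\le\frac12\) and consider the convex,
positively homogeneous function
\[
\varphi(x)=(1-|\gamma|)x_1-\alpha x_2-\beta x_3
+\bigl||\gamma|x_2-\gamma x_3\bigr|.
\]
If \(q_1=1\), then \(\varphi(q)=1-c_q\). If \(q_1=-1\), then
\(\varphi(q)\le-1+3\delta\le1-c_q\). Hence
\(\varphi(v_q(c))\le1-c_q^2\le1\) for every \(q\), and so
\(\varphi\le\|\cdot\|_{P(c)}\). Since \(|x_2\pm x_3|\) has mean
\(\frac23\) on the square, \(\varphi\) has mean \(1-|\gamma|/3\) on the
facet \(x_1=1\). Treating the other facets in the same way gives
\(\E\|Z\|_{P(c)}\ge1-\delta/9\) for \(Z\) uniform on
\(\partial\mathcal C_3\). By~\eqref{eq:sandwich}, the two sides
of~\eqref{eq:mean} differ by \(O(\delta^2)\). Therefore
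\(\vol(P(c))\le8(1+\delta/3)+O(\delta^2)\). The expansion of \(\VM\)
follows from Proposition~\ref{prop:polar}.
\end{proof}

\section{Conclusion and open problems}

Near the cube, the moment on one inscribed tetrahedron bounds the
coplanarity defect from below, and likewise the volume increment. The
polar volume changes only to second order on \(\mathbf1^\perp\). The
Mahler product therefore grows linearly, and its linear invariance turns
this growth into metric rigidity.

The third problem in~\cite[Section~10]{JC} asks, in part, whether the
coefficient \(\frac8{3(n-1)}\) is optimal for \(n\ge4\). It is not, since
\(\kappa_n\ge\frac4n>\frac8{3(n-1)}\) in those dimensions. Two questions
raised there are not settled by our argument.
\begin{enumerate}
\item What is the best coefficient in Theorem~\ref{thm:primal} for
\(n\ge4\)? Our proof counts only the gain at the centres of the facets,
and we do not claim that \(\kappa_n\) is sharp.
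\item Is there an analogous comparison between coplanarity defect and
Mahler increment for radial perturbations of the other Hanner polytopes?
\end{enumerate}

\end{document}
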